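# The depth of the noise-induced dip in the signed Wasserstein discrepancy between images

Claude

*Autonomous unpublished manuscript*

## Abstract

Lager, Mordant and Moscovich observed in simulations that adding noise to two images can lower their signed $p$-Wasserstein discrepancy. We ask how low it goes and what it then measures. For $n\times n$ images of finite energy and every $1\le p<\infty$, we find its exact first-order asymptotics at all noise levels $\sigma\gg n^{-2}$. The answer is a congested transport cost. For $p>1$ the limiting curve has a single dip, and the $p$-th power of its minimum is a *norm* of the difference of the images. For $p=2$ this minimum is $\sqrt{2\log n}\,\|\mu-\nu\|_{H^{-1}}/n$. In heavy noise every exponent, including $p=1$, measures the same $H^{-1}$ distance. We also find exact constants for point masses, where a transition occurs at $p=2$, and the sharp worst case over all images.

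## 1 Introduction

Optimal transport compares two images by moving the intensity of one onto the other. Noise creates negative pixels, which can be handled by adding the negative part of each image to the other (Mainini, 2012). Lager et al. (2025) bounded the effect of Gaussian noise on the resulting discrepancy $W_p^\pm$. Their bounds grow with the noise level, but some of their experiments show the discrepancy *falling* before it rises. They explain that, in sparse pictures, noise relays mass across empty regions.

We ask how deep this dip is, where it lies, and what information about the images remains at the bottom and beyond.

**Related work.** For a deterministic background, comparisons between $W_p$ and negative Sobolev norms are well known (Loeper, 2006; Ledoux, 2017; Peyre, 2018). Wolansky (2017) gave upper bounds for point masses in such a background, with a transition at $p=2$ in the plane. In our problem the noise supplies the background and also has a transport cost of its own.

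That cost resembles the one in planar random matching, which was linearized by Ambrosio et al. (2019) for $p=2$ and by Ambrosio et al. (2024) for $p>1$. The closest work is Armegioiu et al. (2026), who found the matching constant for every $p\ge1$ when both samples are uniform. We take from them the profile $F$ below, its Monge–Ampère equation, the martingale indexed by frequency scale, and the use of gradient truncation at $p=1$. Xu (2026) treats two fixed distinct distributions, where noise is a lower-order correction. The dip lies between these regimes, where signal and noise have the same size.

**Our contribution.** Theorem 3.1 describes the whole crossover from signal to noise. Theorem 3.2 locates the dip and identifies its depth as a norm. It shows that the dip requires no sparsity. Theorem 3.3 shows that heavy noise makes the geometry independent of $p$. Theorems 3.4 and 3.5 treat point masses and the worst case.

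## 2 Signed discrepancies and congested transport

**Images and noise.** Let $\mathbb T=\mathbb R^2/\mathbb Z^2$, with distance $|x-y|$, and let $G_n$ be the grid of spacing $h=1/n$. Fix $1\le p<\infty$ and let $q$ be its conjugate exponent. Given probability measures $\mu\ne\nu$ on $\mathbb T$, we form images $\mu_n,\nu_n$ by moving the mass of each pixel to its grid point. Put $f=\mu-\nu$ and $f_n=\mu_n-\nu_n$.

We use the zero-sum model of Lager et al. The noises $\varepsilon,\varepsilon'$ are independent centered Gaussian vectors on $G_n$, with variances $\sigma^2$ and covariances $-\sigma^2/(n^2-1)$. Our object is
$$D_n=W_p^\pm(\mu_n+\varepsilon,\nu_n+\varepsilon')=W_p(S,T),$$
$$S=(\mu_n+\varepsilon)_++(\nu_n+\varepsilon')_-,\qquad T=(\nu_n+\varepsilon')_++(\mu_n+\varepsilon)_-.$$
The level $\sigma$ may depend on $n$. Set
$$M=\sqrt{2/\pi}\,n^2\sigma,\qquad \delta_n=\frac1n\sqrt{\frac{\log n}2},\qquad s=M\delta_n=n\sigma\sqrt{\frac{\log n}{\pi}}.$$
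Here $M$ is the mass that the noise supplies and $s$ is the size of the flux that it demands. We write $D_n\simeq a_n$ when $\mathbb E|D_n/a_n-1|\to0$. Constants $c,C$ may depend on $p$.

**Fluxes.** A *flux* of a mean-zero distribution $g$ is a field $j\in L^p$ with $-\nabla\cdot j=g$. Define
$$\|g\|_{-1,p}=\inf_j\|j\|_p=\sup\{\langle g,\phi\rangle:\|\nabla\phi\|_q\le1\}.$$
Thus $\|f\|_{-1,1}=W_1(\mu,\nu)$, and $\|\cdot\|_{-1,2}$ is the $H^{-1}$ norm. We say that $\mu$ has *finite energy* if $x\mapsto\int|x-y|^{-1}d\mu(y)$ is in $L^p$. This holds for every $\mu$ when $p<2$, and for every $p$ when $\mu$ has a square-integrable density.

**The effective cost.** We need the profile of Armegioiu et al. in a form that includes $p=1$.

**Proposition 2.1.** *The equation*
$$rw'=1/w-w+r^2\big(1-(p-1)w^2\big),\qquad w(0)=1,$$
*has a solution on $[0,\infty)$, analytic in $r^2$ near $0$, with $c\le w\le1+r^2/2$. The function*
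$$F(z)=|z|^p\exp\int_{|z|}^\infty\frac{p\,dr}{r(1+r^2w(r))}$$
*extends smoothly to $\mathbb R^2$. At $|z|=r$ its Hessian has eigenvalues $u/w$ and $uw$, where $u=pF/(1+r^2w)>0$. With $\kappa_p=F(0)$ and $L(t,z)=t^{p/2}F(z/\sqrt t)$,*
$$\partial_tL=\tfrac12\sqrt{\det D^2L},\qquad |z|\le L(t,z)^{1/p}\le|z|+C\sqrt t,\tag{1}$$
$$F(z)=\kappa_p\big(1+\tfrac p2|z|^2\big)+O(|z|^4)\quad\text{as }z\to0.\tag{2}$$

For $p=2$ we have $F(z)=1+|z|^2$. We associate with $F$ a congested transport cost in the sense of Beckmann (1952):
$$B_p(g)=\inf_{-\nabla\cdot j=g}\int F(j)=\sup_\phi\Big\{\langle g,\phi\rangle-\int F^*(\nabla\phi)\Big\}.\tag{3}$$
The equality is Fenchel–Rockafellar duality. By mollification and convexity, $\phi$ may be taken smooth, with $|\nabla\phi|<1$ if $p=1$. The functional $B_p$ is convex, and
$$\max\{\kappa_p^{1/p},\|g\|_{-1,p}\}\le B_p(g)^{1/p}\le\|g\|_{-1,p}+C.\tag{4}$$
It is therefore continuous.

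## 3 Theoretical contributions

Complete proofs are in Appendix A.

### 3.1 The discrepancy as a function of the noise

**Theorem 3.1.** *Let $1\le p<\infty$ and let $\mu\ne\nu$ have finite energy. For every sequence of noise levels with $n^2\sigma\to\infty$,*
$$D_n\simeq\big(\delta_n^{\,p-1}\,s\,B_p(f/s)\big)^{1/p}.$$

**Proof sketch.** After slight smoothing, $S$ and $T$ have nearly constant density $M$. Hence $M^{1/q}D_n$ is close to the norm of $f$ plus a white noise. We start from a flux of $f$ and add the noise from low to high frequencies, rerouting each frequency according to the flux already present. At each point this produces a martingale, whose expected final cost is $F$ of its normalized starting value. A second martingale gives a matching dual potential.

### 3.2 The bottom of the dip

For $p>1$, $W_p^\pm$ violates the triangle inequality. At the bottom of the dip its $p$-th power satisfies it asymptotically.

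**Theorem 3.2.** *Let $p>1$ and let $\mu\ne\nu$ have finite energy. The function $s\mapsto sB_p(f/s)$ is strictly convex and has a unique minimizer $s_*\in(0,\infty)$. Moreover,*
$$\inf_{\sigma\ge0}(\mathbb ED_n)^p\sim\delta_n^{\,p-1}N_p(f),\qquad N_p(f)=\sup\Big\{\langle f,\phi\rangle:\int F^*(\nabla\phi)\le0\Big\},$$
*and $N_p$ is a norm equivalent to $\|\cdot\|_{-1,p}$. A sequence of noise levels attains the infimum asymptotically if and only if $\sigma\sim s_*\sqrt\pi/(n\sqrt{\log n})$.*

### 3.3 Heavy noise forgets the exponent

**Theorem 3.3.** *Let $1\le p<\infty$ and let $\mu\ne\nu$ have finite energy. Holding $s$ fixed in the inner limit,*
$$\lim_{s\to\infty}\lim_{n\to\infty}\Big[\kappa_p^{-2/p}M^{2/q}(\mathbb ED_n)^2-s^2\Big]=\|\mu-\nu\|_{-1,2}^2\in(0,\infty].$$

The normalization does not depend on the images, and the right-hand side does not depend on $p$.

### 3.4 Sparse images and the worst case

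Point masses have infinite energy when $p\ge2$. Their positions then disappear from the leading term.

**Theorem 3.4.** *Let $\mu\ne\nu$ be finitely supported, and let $\|f\|_{\ell^a}$ be the $\ell^a$ norm of the weights of $f$. If $n^2\sigma\to\infty$, then*
$$D_n\simeq\Big(\|f\|_{\ell^2}^2\frac{\log M}{4\pi M}+M\delta_n^2\Big)^{1/2}\qquad(p=2),$$
$$D_n\simeq\Big(c_p\|f\|_{\ell^{1+p/2}}^{1+p/2}M^{-p/2}+\kappa_pM\delta_n^p\Big)^{1/p}\qquad(p>2),$$
*where $c_p=\pi^{-p/2}\int_0^\infty\big(\sqrt v-\sqrt{(v-1)_+}\big)^pdv$. The depth is again a norm:*
$$\inf_{\sigma\ge0}(\mathbb ED_n)^p\sim\begin{cases}\dfrac{\log n}{\sqrt{2\pi}\,n}\,\|f\|_{\ell^2},&p=2,\\[2ex]
\big(1+\tfrac2p\big)\big(\tfrac{pc_p}2\big)^{\frac2{p+2}}\kappa_p^{\frac p{p+2}}\,\delta_n^{\frac{p^2}{p+2}}\,\|f\|_{\ell^{1+p/2}},&p>2.\end{cases}$$

Finally, a single noise level brings all pairs of images close together.

**Theorem 3.5.** *For each $p>1$ there are noise levels $\sigma_n$ such that, uniformly over all probability measures $\mu_n,\nu_n$ on $G_n$,*
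$$(\mathbb ED_n)^p\le\begin{cases}C\delta_n^{\,p-1},&1<p<2,\\(1+o(1))\log n/(\sqrt\pi\,n),&p=2,\\C\delta_n^{\,p^2/(p+2)},&p>2.\end{cases}$$
*These orders, and the constant for $p=2$, are optimal even if $\sigma$ may depend on the images.*

## 4 Examples and consequences

**The quadratic cost.** Here $sB_2(f/s)=s+\|f\|_{-1,2}^2/s$. So $s_*=\|f\|_{-1,2}$, and the minimum of $(\mathbb ED_n)^2$ is asymptotic to $\sqrt{2\log n}\,\|f\|_{-1,2}/n$.

**Two bright pixels.** This is the example in Section 4.4 of Lager et al. For $p=2$ and any two fixed distinct locations, the minimum is asymptotic to $\log n/(\sqrt\pi\,n)$. It occurs at $\sigma\sim1/(\sqrt2\,n)$.

**Which exponent is robust?** For finite-energy images and $n^{-2}\ll\sigma\ll1/(n\sqrt{\log n})$, Theorem 3.1 gives $D_n\simeq M^{-1/q}\|f\|_{-1,p}$. Throughout this range $W_1^\pm$ converges to the clean distance, whereas $W_p^\pm$ tends to zero for every $p>1$.

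**Reversal of rankings.** Take the uniform measures on two discs of radius $\eta$ whose centers are at a small distance $d$. Their $W_1$ distance is at most $d$, but their $H^{-1}$ distance diverges as $\eta\to0$. Compare them with any fixed pair of bounded densities at $W_1$ distance greater than $d$. By Theorem 3.3, for small $\eta$, then large $s$ and large $n$, the expected noisy $W_1^\pm$ ranks the two pairs in the opposite order.

## 5 Conclusion and future work

Noise lowers the cost of transport by supplying mass and raises it by creating imbalance. We have computed this balance exactly for finite-energy and finitely supported images. For $p\ge2$, other singular images are covered only by Theorem 3.5. Theorem 3.3 is an iterated limit, and we do not determine how fast $s$ may grow with $n$. Some error terms in our proofs decay only logarithmically, so the accuracy of the formulas at small resolutions remains to be tested.

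## Impact statement

This work is theoretical. It may help users interpret transport scores computed from very noisy images.

## References

- Ambrosio, L., Gigli, N., and Savaré, G. *Gradient Flows in Metric Spaces and in the Space of Probability Measures*. Birkhäuser, 2nd edition, 2008.
- Ambrosio, L., Stra, F., and Trevisan, D. A PDE approach to a 2-dimensional matching problem. *Probab. Theory Relat. Fields*, 173, 2019.
- Ambrosio, L., Vitillaro, F., and Trevisan, D. Sharp PDE estimates for random two-dimensional bipartite matching with power cost function. 2024.
- Armegioiu, V., Goldman, M., Grotto, F., and Trevisan, D. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.
- Beckmann, M. A continuous model of transportation. *Econometrica*, 20, 1952.
- Lager, E., Mordant, G., and Moscovich, A. Quantifying the noise sensitivity of the Wasserstein metric for images. arXiv:2510.01015, 2025.
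- Ledoux, M. On optimal matching of Gaussian samples. *Zap. Nauchn. Sem. POMI*, 457, 2017.
- Loeper, G. Uniqueness of the solution to the Vlasov–Poisson system with bounded density. *J. Math. Pures Appl.*, 86, 2006.
- Mainini, E. A description of transport cost for signed measures. *J. Math. Sci.*, 181, 2012.
- Müller, S. A sharp version of Zhang's theorem on truncating sequences of gradients. *Trans. Amer. Math. Soc.*, 351, 1999.
- Peyre, R. Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance. *ESAIM COCV*, 24, 2018.
- Wolansky, G. From optimal transportation to optimal teleportation. *Ann. Inst. H. Poincaré C*, 34, 2017. arXiv:1402.3990.
- Xu, Y. Random matching between distinct distributions in two dimensions. arXiv:2610.40509, 2026.

## A Proofs

Let $P_a=e^{a^2\Delta}$ have kernel $k_a$, and put $K_{a,b}=\int_a^b2t\nabla k_t\,dt$ for $0\le a\le1$ and $a\le b\le\infty$. Then $K_{a,b}*g$ is a flux of $(P_a-P_b)g$. For $t\le1$ we have $|\nabla k_t(x)|\le Ct^{-3}e^{-c|x|^2/t^2}$, and $\nabla k_t$ decays exponentially for $t\ge1$. Hence
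$$|K_{a,b}(x)|\le C\,\frac{e^{-c|x|^2/b^2}}{a+|x|}.\tag{5}$$
We also use $W_p(\alpha,P_a\alpha)\le Ca\,\alpha(\mathbb T)^{1/p}$ for $\alpha\ge0$.

Let $\zeta=\varepsilon-\varepsilon'$, viewed as a measure. Let $s\xi_n$ be its Fourier projection onto $0<|k|<n/2$. In a real orthonormal Fourier basis, the coordinates of $\xi_n$ are i.i.d. Gaussians of variance $(2\pi+o(1))/\log n$.

### A.1 Proof of Propositions

**Proof of Proposition 2.1.** With $y=r^2$, the equation reads $y\,dw/dy=g(y,w)$, where $g$ is analytic, $g(0,1)=0$ and $\partial_wg(0,1)=-1$. Since $-1$ is not a positive integer, the Briot–Bouquet theorem gives a local analytic solution. We have $w'>0$ when $0<w<\min\{1,(p-1)^{-1/2}\}$, and $w'\le r$ when $w\ge1$. This gives the bounds on $w$ and global existence.

In the radial variable, $F'/F=prw/(1+r^2w)$. So $F$ is a smooth positive function of $r^2$, with $F'=ruw$ and $u=pF-rF'$. Differentiating both identities gives
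$$(1+r^2w)F''=u\big(w+rw'+(p-1)r^2w^2\big)=u(1/w+r^2).$$
Thus $F''=u/w$ and $\sqrt{\det D^2F}=pF-rF'$, which is the equation in (1). Also $F''(0)=p\kappa_p$, which gives (2). The integral defining $F$ is positive and is $O(|z|^{-2})$ at infinity, which gives the bounds in (1). ∎

The next proposition collects standard comparisons.

**Proposition A.1.** *Let $\alpha,\beta\ge0$ be bounded densities of equal mass, and let $j$ be a flux of $\alpha-\beta$.*

1. *If $\alpha,\beta\le b$, then $\|\alpha-\beta\|_{-1,p}\le b^{1/q}W_p(\alpha,\beta)$.*
2. *If $\alpha,\beta\ge b$ wherever $j\ne0$, then $W_p(\alpha,\beta)\le b^{-1/q}\|j\|_p$. If only $\beta\ge b$ there, the same holds with a factor $p$.*

*Proof.* For $p=1$ this is Kantorovich duality, so let $p>1$.

(1) On $\mathbb R^2$, the functionals $\int\rho^m$, $m>1$, are convex along $W_p$-geodesics (Ambrosio et al., 2008, Proposition 9.3.9). Letting $m\to\infty$, the bound $b$ persists along the geodesic. Hölder's inequality then gives $\langle\alpha-\beta,\phi\rangle\le b^{1/q}\|\nabla\phi\|_{L^q(Q)}W_p$ for any convex $Q$ containing the supports.

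On $\mathbb T$, lift an optimal plan periodically and keep the pairs starting in $[0,N)^2$. For smooth periodic $\phi$ we get
$$N^2\langle\alpha-\beta,\phi\rangle-O(N)\le b^{1/q}(N+2)^{2/q}N^{2/p}\|\nabla\phi\|_qW_p(\alpha,\beta).$$
Let $N\to\infty$.

(2) The curve $\rho_t=(1-t)\alpha+t\beta$ solves the continuity equation with velocity $-j/\rho_t$. By the Benamou–Brenier inequality, its length is at most $\int_0^1(\int|j|^p\rho_t^{1-p})^{1/p}dt$. Use $\rho_t\ge b$ in the first case and $\rho_t\ge tb$ in the second. ∎

Put $X_n=K_{0,\infty}*\xi_n$, a flux of $\xi_n$. Let $\mathcal W$ be white noise on $[0,1]\times[0,\pi)$ with intensity $dt\,d\theta/\pi$, filtered by $t$. Write $e=(\cos\theta,\sin\theta)$ and $X=\int e\,d\mathcal W$.

**Proposition A.2.** *Let $m\ge2$. Let $a,b$ be scalar predictable integrands, depending measurably on $x\in\mathbb T$, that lie in $L^m(dx\,dt\,d\theta\,d\mathbb P)$. There are smooth random functions $\Psi_n,\Phi_n$ with $\mathbb E\Phi_n=0$ such that, under $dx\otimes\mathbb P$,*
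$$(x,X_n,\nabla^\perp\Psi_n,\nabla\Phi_n)\longrightarrow\Big(x,X,\int ae^\perp d\mathcal W,\int be\,d\mathcal W\Big)$$
*in law and with convergence of $m$-th moments.*

*Proof.* Consider integrands $\Xi(x,\mathcal W(Q_1),\dots,\mathcal W(Q_l))\mathbf 1_Q$. Here $Q=(t_0,t_1]\times I$ is a rectangle, the $Q_i$ are rectangles in $\{t\le t_0\}$, and $\Xi$ is smooth and bounded with bounded gradient. Their finite sums are dense among predictable $L^m$ integrands. By the Burkholder–Davis–Gundy inequality and a diagonal argument, it suffices to treat such sums.

Index the pairs $\pm k$ by the member with argument $\theta_k\in[0,\pi)$, and set $t_k=\log|k|/\log n$. Let $\psi_k$ be the component of $(-\Delta)^{-1}\xi_n$ at frequencies $\pm k$. Then $\nabla\psi_k=\gamma_ke(\theta_k)$. The $\gamma_k$ are independent centered Gaussian fields, with pointwise variance $(1+o(1))/(\pi|k|^2\log n)$.

Set $\mathcal W_n^x=\sum_k\gamma_k(x)\delta_{(t_k,\theta_k)}$. Comparing sums with integrals in polar coordinates shows that $\sum_k\operatorname{Var}(\gamma_k)\delta_{(t_k,\theta_k)}$ converges weakly to $dt\,d\theta/\pi$. So the integrals of finitely many bounded piecewise continuous functions against $\mathcal W_n^x$ converge jointly in law to those against $\mathcal W$. Their laws do not depend on $x$, and $X_n(x)=\int e\,d\mathcal W_n^x$.

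For one integrand as above, define
$$\Xi_n(x)=\Xi(x,\mathcal W_n^x(Q_1),\dots,\mathcal W_n^x(Q_l)),\qquad\psi_Q=\sum_{(t_k,\theta_k)\in Q}\psi_k.$$
These are independent, so $\Xi_n\psi_Q$ is centered. Its gradient is
$$\Xi_n\int_Qe\,d\mathcal W_n^x+\psi_Q\nabla\Xi_n.$$
Summing variances shows that, in every moment, $\psi_Q(x)=O(n^{-t_0}/\sqrt{\log n})$ and $\nabla\Xi_n(x)=O(1+n^{t_0}/\sqrt{\log n})$. The last term therefore vanishes in $L^m$. Let $\Psi_n$ and $\Phi_n$ be the sums of the products $\Xi_n\psi_Q$ over the terms of $a$ and of $b$. ∎

The case $g=0$ of the next limit is due to Armegioiu et al.

**Proposition A.3.** *If $\|g\|_{-1,p}<\infty$, then $\|g+\xi_n\|_{-1,p}\to B_p(g)^{1/p}$ in $L^m(\mathbb P)$ for every finite $m$. Its deviation from its mean is $O((\log n)^{-1/2})$ in $L^m(\mathbb P)$, uniformly in $g$.*

*Proof.* By (5) and Young's inequality, $\|\cdot\|_{-1,p}\le C\|\cdot\|_2$. Gaussian concentration gives the second assertion. It remains to prove $\mathbb E\|g+\xi_n\|_{-1,p}^p\to B_p(g)$. By continuity we may assume that $g$ is smooth.

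*Two martingales.* Fix $\tau\in(0,1)$ and a smooth field $z$ on $\mathbb T$. For each $x$, solve
$$dZ_t=\int_\theta\frac{Ae}{e\cdot Ae}\,\mathcal W(dt,d\theta),\qquad A=\big(D^2L(1+\tau-t,Z_t)\big)^{-1},\qquad Z_0=z(x).$$
Differentiating $\frac1\pi\int_0^\pi(e\cdot Ae)^{-1}d\theta=(\det A)^{-1/2}$ in $A$ shows that the covariance rate is $\Sigma=A/(2\sqrt{\det A})$. Its eigenvalues are $w^{\pm1}/2\le C_\tau(1+|Z_t|^2)$. The coefficients, as elements of $L^2(d\theta)$, are thus locally Lipschitz with linear growth. So $Z$ exists and has all moments, uniformly in $x$.

Equation (1) and its spatial derivatives read
$$\partial_tL=\tfrac12\operatorname{tr}(\Sigma D^2L),\qquad\partial_t\partial_iL=\tfrac12\operatorname{tr}(\Sigma D^2\partial_iL).$$
By Itô's formula, $L(1+\tau-t,Z_t)$ and $\nabla L(1+\tau-t,Z_t)$ have no drift. They are martingales because their integrands grow polynomially in $Z_t$.

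Write $Ae/(e\cdot Ae)=e+ae^\perp$, $b=1/(e\cdot Ae)$ and $Y=\nabla L(\tau,Z_1)$. Then
$$Z_1=z+X+\int ae^\perp d\mathcal W,\qquad Y=\nabla L(1+\tau,z)+\int be\,d\mathcal W,$$
and $\mathbb EL(\tau,Z_1)=L(1+\tau,z)$. Apply Proposition A.2 with $m\ge\max\{4,p\}$, and also $m\ge q$ if $p>1$.

*Upper bound.* Let $z$ be a smooth flux of $g$. Then $z+X_n+\nabla^\perp\Psi_n$ is a flux of $g+\xi_n$, so
$$\limsup\mathbb E\|g+\xi_n\|_{-1,p}^p\le\int\mathbb E|Z_1|^p\le\int L(1+\tau,z).$$
Let $\tau\to0$ and minimize over $z$. Smooth fluxes suffice, since the divergence-free part of a flux can be mollified.

*Lower bound.* Take $\phi$ as in (3). The map $\nabla L(1+\tau,\cdot)$ is a diffeomorphism onto $\mathbb R^2$, or onto the open unit disc if $p=1$. Choose $z$ with $\nabla L(1+\tau,z)=\nabla\phi$, and set $U_n=\phi+\Phi_n$. Since $e\cdot e^\perp=0$, the Itô isometry and Fenchel's equality give
$$\mathbb E[X\cdot Y]=\mathbb E[(Z_1-z)\cdot Y]=\mathbb EL^*(\tau,Y)-L^*(1+\tau,\nabla\phi).$$
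With $\Lambda=\langle g,\phi\rangle-\int L^*(1+\tau,\nabla\phi)$, it follows that
$$\mathbb E\langle g+\xi_n,U_n\rangle=\langle g,\phi\rangle+\mathbb E\int X_n\cdot\nabla U_n\longrightarrow\Lambda+\int\mathbb EL^*(\tau,Y).\tag{6}$$
We claim that
$$\liminf\mathbb E\big(\|g+\xi_n\|_{-1,p}+C\sqrt\tau\big)^p\ge\Lambda.\tag{7}$$
The supremum of $\Lambda$ over $\phi$ is $(1+\tau)^{p/2}B_p(g/\sqrt{1+\tau})$. So (7) completes the proof as $\tau\to0$.

For $p>1$, Fenchel's inequality and (1) give
$$\langle g+\xi_n,U_n\rangle\le\big(\|g+\xi_n\|_{-1,p}+C\sqrt\tau\big)^p+\int L^*(\tau,\nabla U_n).$$
The function $L^*(\tau,\cdot)$ is continuous with growth of order $q$. The expectation of the last term therefore tends to $\int\mathbb EL^*(\tau,Y)$, and (6) yields (7).

For $p=1$ we have $|Y|<1$, so $\mathbb E\int(|\nabla U_n|-1)_+\to0$. We use the theorem of Müller (1999): if $u_i\in W^{1,1}_{\rm loc}(\mathbb R^2)$ and $\int(|\nabla u_i|-1)_+\to0$, then $u_i$ agrees with a $(1+o(1))$-Lipschitz function outside a set of measure $o(1)$.

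Suppose $u_i$ are mean-zero functions on $\mathbb T$ with $\|\nabla u_i\|_4$ bounded and $\int(|\nabla u_i|-1)_+\to0$. By Morrey's inequality, $|u_i|\le C'$. Clip their periodic extensions between $\pm(C'+5-|x|)_+$, which changes nothing on $[-1,2]^2$, and apply Müller's theorem. Then $u_i$ is $(1+o(1))$-Lipschitz on a subset of $\mathbb T$ of measure $1-o(1)$. Lipschitz extension, rescaling and Hölder's inequality show that the $\dot H^1$ distance from $u_i$ to the 1-Lipschitz functions tends to zero.

For $U_n$ this distance therefore tends to zero in probability, and in $L^2(\mathbb P)$ by the fourth-moment bound. Since $\mathbb E\|g+\xi_n\|_{-1,2}^2$ is bounded, we may replace $U_n$ in (6) by its nearest 1-Lipschitz function. Now (7) follows from $L^*(\tau,\cdot)\ge-\kappa_1\sqrt\tau$. ∎

**Proposition A.4.** *There are $C_0$ and $\eta_n\to0$, depending only on $p$, with the following property for large $n$. Let $\mu_n,\nu_n$ be any probability measures on $G_n$, and let $R\in[h,1]$ satisfy $MR^2\ge C_0$. Put*
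$$V=\|P_Rf_n+s\xi_n\|_{-1,p},\qquad\omega=\big\||K_{h,R}|*(\mu_n+\nu_n)\big\|_p.$$
*Then*
$$\big\|M^{1/q}D_n-\mathbb EV\big\|_{L^p(\mathbb P)}\le\Big(\eta_n+\frac C{MR^2}\Big)\mathbb EV+C\min\{\omega,M^{1/q}R\}.$$

*Proof.* By symmetry and Proposition A.3, $\mathbb EV\ge s\,\mathbb E\|\xi_n\|_{-1,p}\ge cs$, and $V-\mathbb EV=o(s)$ in every moment. Errors of size $o(s)$ are therefore admissible. Note that $Mh\asymp n\sigma=o(s)$.

*The background.* Let $S^0=\varepsilon_++\varepsilon'_-$ and $T^0=\varepsilon'_++\varepsilon_-$. Then $S^0-T^0=\zeta$, and each has mean $M/n^2$ per pixel. Set $\bar h=h\log n$. A sum $\sum_ya(y)S^0(y)$ is a $C\sigma\|a\|_{\ell^2}$-Lipschitz function of standard Gaussians, so it is subgaussian at that scale. We draw two consequences, which also hold for $T^0$.

First, for $h\le a\le1$ and every $x$,
$$\|K_{a,b}*S^0(x)\|_{L^p(\mathbb P)}\le Cn\sigma\Big(1+\log\frac{\min\{b,1\}}a\Big)^{1/2}.\tag{8}$$
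Indeed, (5) bounds the fluctuation. The mean has Fourier modes only in $n\mathbb Z^2\setminus\{0\}$, and summing them gives $O(M/n)$.

Second, consider the event
$$\mathcal G=\big\{\|P_{\bar h}S^0-M\|_\infty,\ \|P_{\bar h}T^0-M\|_\infty\le M(\log n)^{-1/4}\big\}.$$
At each point, $P_{\bar h}S^0/M$ has mean $1+O(1/n)$ and subgaussian scale $C/\log n$. Also $S^0(\mathbb T)\le2M$ except with probability $e^{-cn^2}$, and then $|\nabla P_{\bar h}S^0|\le CMn^3$. A union bound on a net of mesh $n^{-4}$ shows that $\mathbb P(\mathcal G^c)$ decays faster than every power of $n$. Since $D_n^p\le1+S^0(\mathbb T)$, the contribution of $\mathcal G^c$ is admissible.

We also have
$$\big\|\,\|P_{\bar h}\zeta-s\xi_n\|_{-1,p}\big\|_{L^p(\mathbb P)}\le Cn\sigma\sqrt{\log\log n}=o(s).\tag{9}$$
To see this, use the gradient flux. Its modes $|k|<n/2$ form a Gaussian field with pointwise variance at most
$$Cn^2\sigma^2\sum_{0<|k|<n/2}|k|^{-2}\big(1-e^{-4\pi^2\bar h^2|k|^2}\big)^2\le Cn^2\sigma^2\log\log n.$$
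The remaining modes contribute $o(n\sigma)$ by the triangle inequality.

*Linearization.* Define $S'=P_{\bar h}S^0+P_R(S-S^0)$, and define $T'$ likewise. Then $S'-T'=P_Rf_n+P_{\bar h}\zeta$. On $\mathcal G$, both densities lie within $\vartheta M$ of $M$, where
$$\vartheta=(\log n)^{-1/4}+C/(MR^2)\le\tfrac12.$$
By Proposition A.1, $M^{1/q}W_p(S',T')=(1+O(\vartheta))\|S'-T'\|_{-1,p}$. In view of (9) and symmetry, it remains to bound $M^{1/q}W_p(S,S')$ on $\mathcal G$. The bounds below are in $L^p(\mathbb P)$.

With $\mu'=\min\{\mu_n,\varepsilon_-\}$ and $\nu'=\min\{\nu_n,\varepsilon'_-\}$,
$$S=(\mu_n-\mu')+(S^0-\nu'),\tag{10}$$
and both brackets are nonnegative. In particular $|S-S^0|\le\mu_n+\nu_n$.

For the first bound, pass through $P_hS$. We have $M^{1/q}W_p(S,P_hS)\le CMh$. A flux of $P_hS-S'$ is $K_{h,\bar h}*S^0+K_{h,R}*(S-S^0)$. Proposition A.1(2) and (8) give $M^{1/q}W_p(S,S')\le o(s)+C\omega$.

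For the second bound, pass through $S''=P_R(\mu_n-\mu')+P_h(S^0-\nu')$. We have $M^{1/q}W_p(S,S'')\le CM^{1/q}R+CMh$. A flux of $S''-S'$ is $K_{h,\bar h}*S^0-K_{h,R}*\nu'$. By (5), $\|K_{h,R}\|_1\le CR$ and $\sum_{y\in G_n}|K_{h,R}(x-y)|\le Cn^2R$. Jensen's inequality and $(\nu')^p\le\nu_n|\varepsilon'|^{p-1}$ then give
$$\mathbb E\|K_{h,R}*\nu'\|_p^p\le C(n^2R)^{p-1}R\,\sigma^{p-1}\le CM^{p-1}R^p.$$
Hence $M^{1/q}W_p(S,S')\le o(s)+CM^{1/q}R$. ∎

### A.2 Proof of Theorems

**Proof of Theorem 3.1.** Take $R=\max\{M^{-1/4},n^{-1/4}\}$, so that $R\to0$ and $MR^2\to\infty$. By (5),
$$|K_{h,R}|*(\mu_n+\nu_n)(x)\le C\int\frac{e^{-c|x-y|^2/R^2}}{|x-y|}\,d(\mu+\nu)(y).$$
Finite energy and dominated convergence give $\omega\to0$. Also $\|P_R(f_n-f)\|_\infty\le Ch/R^3\to0$, so $P_Rf_n\to f$ in $\|\cdot\|_{-1,p}$.

By Proposition A.4 and (4), it suffices to show
$$\mathbb E\|f+s\xi_n\|_{-1,p}\sim sB_p(f/s)^{1/p}.$$
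Pass to a subsequence with $s\to s_0\in[0,\infty]$. If $s_0>0$, then $f/s$ converges in norm and Proposition A.3 applies. If $s_0=0$, both sides tend to $\|f\|_{-1,p}>0$. ∎

**Proof of Theorem 3.2.** For $p>1$ the infimum in (3) is attained and $F$ is strictly convex. So $B_p$ is strictly convex, and so is the perspective $s\mapsto sB_p(f/s)$. By (4),
$$sB_p(f/s)\ge\max\{\kappa_ps,\ s^{1-p}\|f\|_{-1,p}^p\}\ge\kappa_p^{1/q}\|f\|_{-1,p}.$$
The perspective thus diverges at both ends and has a unique minimizer. Taking $s=\|f\|_{-1,p}$ bounds its minimum by $C\|f\|_{-1,p}$.

By (3), $sB_p(f/s)=\sup_\phi\{\langle f,\phi\rangle-s\int F^*(\nabla\phi)\}$. Since $F^*(0)<0$, Slater's condition holds, and Lagrange duality identifies the minimum with $N_p(f)$. As the support function of a symmetric set, $N_p$ is a seminorm. The bounds above make it an equivalent norm. (This is Amemiya's formula for an Orlicz norm.)

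We next exclude bounded $M$. Choose a smooth $\phi$ with $\langle f,\phi\rangle>0$. Hölder's inequality gives
$$\langle S-T,\phi\rangle\le\|\nabla\phi\|_\infty S(\mathbb T)^{1/q}D_n.\tag{11}$$
If $M$ is bounded, the left side tends to $\langle f,\phi\rangle$ in probability, while $\mathbb ES(\mathbb T)\le1+M$. So $\mathbb ED_n$ stays away from zero. On the other hand, $s=s_*$ gives $\mathbb ED_n\to0$.

Every asymptotically minimizing sequence therefore has $M\to\infty$. Theorem 3.1 applies to it and gives both conclusions. ∎

**Proof of Theorem 3.3.** The inner limit is $s^2[(B_p(f/s)/\kappa_p)^{2/p}-1]$, and $B_p(f/s)\to\kappa_p$. We must therefore show
$$s^2\big(B_p(f/s)-\kappa_p\big)\longrightarrow\tfrac12p\kappa_p\|f\|_{-1,2}^2.$$
For the upper bound, assume the right side is finite. The flux $j=K_{0,\infty}*f$ lies in $L^p$ and satisfies $\|j\|_2=\|f\|_{-1,2}$. Insert $j/s$ in (3). Since $0\le F(z)-\kappa_p\le C(|z|^2+|z|^{\max\{p,2\}})$, the bound follows from (2) and dominated convergence.

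For the lower bound, (2) gives $F^*(y)=-\kappa_p+|y|^2/(2p\kappa_p)+o(|y|^2)$. Inserting $p\kappa_p\phi/s$ in (3) bounds the lower limit below by $p\kappa_p(\langle f,\phi\rangle-\frac12\|\nabla\phi\|_2^2)$. Maximize over smooth $\phi$. ∎

**Proof of Theorem 3.4.** Given the asymptotics of $D_n$, the depths follow by minimizing over $M$, since (11) excludes bounded $M$.

*The case $p=2$.* Take $R=\max\{h,M^{-1/2}(\log M)^{1/4}\}$ in Proposition A.4. By concentration,
$$(\mathbb EV)^2\sim\mathbb EV^2=\iint g_R(x-y)\,df_n(x)\,df_n(y)+(1+o(1))s^2,\tag{12}$$
where $g_R$ is the kernel of $P_R^2(-\Delta)^{-1}$. This kernel is uniformly bounded away from the origin, and
$$-C\le g_R\le g_R(0)=\tfrac1{2\pi}\log(1/R)+O(1).\tag{13}$$
If $R>h$, then $\log(1/R)\sim\frac12\log M$. If $R=h$, then $M\ge n^2$ and $s^2\gg\log M$. In both cases $(\mathbb EV)^2\sim\|f\|_{\ell^2}^2\log M/(4\pi)+s^2$. The error $M^{1/2}R\le(\log M)^{1/4}+o(s)$ is of smaller order than $\mathbb EV$.

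*The case $p>2$.* Put $\lambda=M^{1/p}\delta_n=M^{-1/q}s$. For arbitrary images, (5) gives $\|P_Rf_n\|_{-1,p}\le CR^{2/p-1}$. Proposition A.4 with $R=\max\{h,\sqrt{C_0/M}\}$ yields
$$\|D_n\|_{L^p(\mathbb P)}\le C(M^{-1/2}+\lambda).\tag{14}$$
Pass to a subsequence with $\lambda\sqrt M\to\lambda_0\in[0,\infty]$. If $\lambda_0=\infty$, choose $\max\{h,M^{-1/2}\}\ll R\ll\min\{1,\lambda\}$. Propositions A.3 and A.4 then give $D_n\simeq\kappa_p^{1/p}\lambda$, as required.

Now let $\lambda_0<\infty$. Let $x_i$ be the atoms of $\mu+\nu$, with weights $\mu_i,\nu_i$ and $f_i=\mu_i-\nu_i$. By (14), it suffices to prove that, in probability,
$$M^{p/2}D_n^p\longrightarrow c_p\sum_i|f_i|^{1+p/2}+\kappa_p\lambda_0^p.\tag{15}$$
Fix $\rho>0$ so small that the discs of radius $2\rho$ about the $x_i$ are disjoint. Call a quantity *negligible* if it tends to zero in probability as $n\to\infty$ and then $\rho\to0$. We work on $\mathcal G$, and constants may now depend on the number of atoms.

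*Step 1: flattening the noise near the atoms.* Choose a smooth $\chi$ with values in $[0,1]$ that vanishes on the discs of radius $\rho$ and equals $1$ outside those of radius $2\rho$. Put
$$J_S=K_{\bar h,\infty}*S^0,\qquad J_T=K_{\bar h,\infty}*T^0,\qquad J=J_S-J_T,\qquad\bar M=S(\mathbb T)-1,$$
$$\alpha=\bar M-\nabla\cdot(\chi J_S),\qquad\beta=\bar M-\nabla\cdot(\chi J_T).$$
Since $J_S=K_{0,\infty}*(P_{\bar h}S^0-M)$, we have $\|J_S\|_\infty=o(M)$, and likewise for $J_T$. Thus $\alpha,\beta=(1+o(1))M$ uniformly. Both equal $\bar M$ on the discs of radius $\rho$.

By (10), $W_p(S,\mu_n+\alpha)\le W_p(S^0-\nu',\mu'+\alpha)$. Smoothing $S^0-\nu'$ and $\mu'$ by $P_h$ costs $O(hM^{1/p})=o(\lambda)$. The difference of the resulting densities has flux
$$K_{h,\bar h}*S^0+(1-\chi)J_S-K_{h,\infty}*(\mu'+\nu').$$
By (8), (5) and $\mathbb E(\mu'+\nu')(\mathbb T)\le C\sigma$, the expected $L^p$ norms of these terms are $o(s)$, $O(\rho^{2/p}s)$ and $O(n\sigma)$. Apply Proposition A.1(2), argue likewise for $T$, and use $W_p(\mu_n,\mu),W_p(\nu_n,\nu)\le h$. We conclude that $\sqrt M(D_n-\tilde D)$ is negligible, where
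$$\tilde D=W_p(\mu+\alpha,\nu+\beta).$$
By (8), (9) and Proposition A.3, $\|\alpha-\beta\|_{-1,p}/s-\kappa_p^{1/p}$ is also negligible.

*Step 2: upper bound.* An optimal flux $j$ of $\alpha-\beta$ is divergence-free on each disc of radius $\rho$, so it has a stream function there. Among the radii $\rho'=2^{-l}\rho$, $1\le l\le\lceil1/\rho\rceil$, choose one for which the annuli $\{\rho'<|x-x_i|<2\rho'\}$ carry at most a fraction $\rho$ of $\int|j|^p$. Subtract from each stream function its mean on the annulus, and cut it off across the annulus. By Poincaré's inequality, this gives a flux of norm at most $(1+C\rho^{1/p})\|j\|_p$ that vanishes on the discs $U_i$ of radius $\rho'$.

By Proposition A.1(2), transporting $\alpha$ to $\beta$ outside these discs costs at most $(\kappa_p+\text{negligible})\lambda^p$.

Let $U_i'\subset U_i$ be concentric with $\bar M|U_i\setminus U_i'|=|f_i|$, and put
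$$\bar f=\sum_i\operatorname{sign}(f_i)\,\bar M\,\mathbf 1_{U_i\setminus U_i'}.$$
After common mass is removed, transporting $\mu+\alpha$ to $\nu+\beta+\bar f$ within $U_i$ amounts to coupling $|f_i|\delta_{x_i}+\bar M\mathbf 1_{U_i'}$ with $\bar M\mathbf 1_{U_i}$. The radial monotone coupling costs at most
$$(\pi\bar M)^{-p/2}\int_0^\infty\big(\sqrt v-\sqrt{(v-|f_i|)_+}\big)^pdv=c_p|f_i|^{1+p/2}\bar M^{-p/2}.$$
The convolution of $1/|x|$ with the uniform measure on a circle has only a logarithmic singularity, so $\|\bar f\|_{-1,p}\le C_\rho$. Hence $W_p(\beta+\bar f,\beta)\le C_\rho M^{-1/q}=o(M^{-1/2})$. This proves the upper bound in (15).

*Step 3: lower bound.* Split an optimal plan for $\tilde D$ as $\Pi'+\Pi''$, where $\Pi'$ consists of the pairs with an endpoint within $\rho/2$ of an atom. The functions $\Theta_i(x)=\min\{|x-x_i|,\rho/2\}$ satisfy
$$\sum_i|\Theta_i(x)-\Theta_i(y)|^p\le|x-y|^p,$$
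and the sum vanishes on $\Pi''$. Push the plan forward by each $\Theta_i$ and use the quantile formula on the line:
$$\operatorname{cost}(\Pi')\ge\sum_i(\pi\bar M)^{-p/2}\int_0^{\pi\bar M\rho^2/4}\big|\sqrt{(v-\mu_i)_+}-\sqrt{(v-\nu_i)_+}\big|^pdv.$$
This supplies the first term of (15), and finishes the proof if $\lambda_0=0$.

Suppose $\lambda_0>0$. The marginals of $\Pi''$ satisfy $\alpha''\le\alpha$ and $\beta''\le\beta$. By Proposition A.1(1), $\alpha''-\beta''$ has a flux $J''$ with
$$\|J''\|_p^p\le(1+o(1))M^{p-1}\operatorname{cost}(\Pi'').$$
The product rule shows that $\chi J''+(1-\chi^2)J$ is a flux of $P_{\bar h}\zeta+g$, where
$$g=\chi\big[(\alpha''-\alpha)-(\beta''-\beta)\big]+\nabla\chi\cdot(\chi J-J'').$$
On the support of $\chi$, the measures $\alpha-\alpha''$ and $\beta-\beta''$ come from pairs of length at least $\rho/2$. They have mass at most $C_\rho\tilde D^p$ and density at most $2M$. Their $L^p$ norms there are thus at most $C_\rho M^{1/q}\tilde D$. Consequently $\|g/s\|_p$ is bounded in probability for fixed $\rho$.

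Bounded sets of mean-zero $L^p$ functions are precompact for $\|\cdot\|_{-1,p}$. Applying Proposition A.3 on a finite net and using $B_p\ge\kappa_p$, we obtain $\|\xi_n+g/s\|_{-1,p}\ge\kappa_p^{1/p}-o(1)$ in probability. By (8), $\|(1-\chi^2)J\|_p/s$ is negligible. Together with (9), this gives $\|J''\|_p/s\ge\kappa_p^{1/p}$ up to a negligible term.

Hence $\operatorname{cost}(\Pi'')\ge(\kappa_p-\text{negligible})\lambda^p$, which proves (15). ∎

**Proof of Theorem 3.5.** For $p<2$, take $s=1$ and $R=1$ in Proposition A.4. By (5), $\omega$ and $\mathbb EV$ are bounded uniformly in the images. So $\mathbb ED_n\le CM^{-1/q}=C\delta_n^{1/q}$.

For $p=2$, take $M=n/\sqrt\pi$ and $R$ as in (12). By (13), the double integral in (12) is at most $2g_R(0)+C\sim\log n/(2\pi)$ for all images. Also $s^2=\log n/(2\pi)$. Dividing the sum by $M$ gives the bound.

For $p>2$, take $M=\delta_n^{-2p/(p+2)}$ in (14).

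Optimality follows by applying Theorem 3.2 (for $p<2$) and Theorem 3.4 (for $p\ge2$) to two distinct unit point masses. ∎
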